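\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{A majorizing measure theorem for upper tail probabilities of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every centered Gaussian process with continuous paths on a compact metric space, we bound the upper tail probability of the maximum from both sides by one majorizing measure functional. As the level tends to infinity, the two bounds differ only by a factor $1+o(1)$ and a dilation of the canonical metric by $4$. No further regularity is assumed, and the variance need not be constant. In an information-theoretic form of the result, the bounds differ in a single coefficient, which is $1/2$ below and $1$ above; both values are optimal. The applications are explicit two-sided bounds for all continuous stationary Gaussian fields on a cube, the best universal constant in the asymptotic form of Talagrand's bound for polynomial covering numbers, a necessary and sufficient condition for the tail estimate that Gao and Yang derived from small ball probabilities, and a comparison theorem for jointly subgaussian processes that preserves the leading term of the exponent.
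\end{abstract}

\noindent\textit{Keywords and phrases}: Gaussian process, upper tail probability, majorizing measure, small ball probability, mutual information

\noindent\textit{AMS 2020 subject classifications}: 60G15, 60F10, 60G70

\section{Introduction}

Let $\{X_t\}_{t\in T}$ be a centered Gaussian process with continuous sample paths on a compact metric space $T$. Write
$$\sigma_t^2=\E X_t^2,\qquad d(t,t')^2=\E(X_t-X_{t'})^2,\qquad M=\max_{t\in T}X_t,$$
and normalize the process so that $\max_t\sigma_t=1$. These assumptions are in force throughout the paper. After scaling, they cover the norm of any nonzero centered Gaussian vector in a separable Banach space: take for $T$ the dual unit ball with the weak$^*$ topology. Let $\Psi$ be the standard normal tail function. The upper tail problem is to find the nonnegative quantity
\begin{equation}\label{Delta}
\Delta(r)=\log\frac{\PP\{M>r\}}{\Psi(r)}\qquad\text{as }r\to\infty .
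\end{equation}
By a theorem of Lifshits \cite{Lifshits}, it is equivalent to find the Laplace transform of $M$:
\begin{equation}\label{tauber}
\Delta(r)=L(r)+o(1),\qquad\text{where }L(r)=\log\E e^{rM}-\frac{r^2}{2}.
\end{equation}
Lemma \ref{lem:tauber} below gives a proof with explicit errors.

Talagrand \cite{Tal88} characterized the case $\Delta(r)\to0$, and the double sum method \cite{Piterbarg} finds $\Delta(r)$ up to $o(1)$ when the covariance has a regular local structure. For general processes there are bounds in terms of metric entropy \cite{Adler,Samorodnitsky,Tal94}. In their study of integrated Brownian motions, Gao and Yang \cite{GaoYang} connected the upper tail with small ball probabilities. For a Gaussian vector with $M=\|X\|$, and for $\alpha>0$, $\beta\in\R$, they showed that
\begin{equation}\label{GY}
-\log\PP\{\|X\|\le\varepsilon\}=O\big(\varepsilon^{-\alpha}|\log\varepsilon|^{\beta}\big)
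\ \Longrightarrow\
\Delta(r)=O\big(r^{\frac{\alpha}{\alpha+1}}(\log r)^{\frac{\beta}{\alpha+1}}\big).
\end{equation}
Such a condition can be far from necessary. The same paper shows that $\Delta(r)\to\log2$ for integrated Brownian motions under the uniform norm. This raises the question of which geometric quantity governs $\Delta(r)$. For $\E M$, the corresponding question is answered by the Fernique--Talagrand majorizing measure theorem \cite{Tal87}. Our main result answers it for the upper tail.

For a probability measure $\nu$ on $T$, put
$$k_\nu(t,s)=-\log\int_Te^{-s^2d(t,t')^2/2}\,\nu(dt'),\qquad g_\nu(t,r)=\int_0^1k_\nu(t,r/u)\,du .$$
For $c>0$, define
$$\cM_c(r)=\inf_\nu\,\sup_{t\in T}\Big\{g_\nu(t,cr)-\frac{r^2}{2}(1-\sigma_t^2)\Big\}.$$
The only effect of $c$ is to replace the metric $d$ by $cd$.

\begin{theorem}\label{th:main}
For every $r>0$,
\begin{equation}\label{main-laplace}
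\tfrac1{16}\cM_1(4r)\le\cM_{1/4}(r)\le L(r)\le\cM_1(r).
\end{equation}
Consequently, as $r\to\infty$,
\begin{equation}\label{main-tail}
(1-o(1))\,\Psi(r)\,e^{\cM_{1/4}(r)}\le\PP\{M>r\}\le(1+o(1))\,\Psi(r)\,e^{\cM_1(r)}.
\end{equation}
\end{theorem}

In particular, $\PP\{M>r\}\sim\Psi(r)$ if and only if $\cM_1(r)\to0$, and $\PP\{M>r\}=O(\Psi(r))$ if and only if $\cM_1(r)=O(1)$. If the variance is constant, then $\cM_{1/4}(r)=\cM_1(r/4)$. In that case, for every $v>0$,
\begin{equation}\label{poly}
\PP\{M>r\}=O(r^v\Psi(r))\quad\Longleftrightarrow\quad\cM_1(r)\le v\log r+O(1).
\end{equation}

The closest earlier result is due to Mourtada \cite{Mourtada23}. For constant variance, $e^{L(r)}$ is the Wills functional of a dilate of $T$ (cf.\ \cite{Vitale}). Mourtada determined its logarithm up to a universal factor, in terms of covering numbers and local Gaussian widths, and also by a truncated chaining functional. See \cite{DGZ,Mourtada26} for further developments. Through (\ref{tauber}), this determines the ratio $\PP\{M>r\}/\Psi(r)$ up to a constant \emph{power}, so it does not separate $r^v$ from $r^{2v}$. In (\ref{main-tail}) there is no factor in front of the exponent, which is what makes (\ref{poly}) possible.

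For stationary fields, Lebesgue measure can be used on both sides, and the bounds become explicit.

\begin{corollary}\label{cor:stationary}
Let $X$ be a centered stationary Gaussian field on $\R^n$ with continuous paths, unit variance and correlation function $R$. Let $T=[0,1]^n$ and
$$g(r)=-\int_0^1\log\Big(\int_{[-1,1]^n}e^{-r^2(1-R(t))/u^2}dt\Big)du .$$
Then, as $r\to\infty$,
$$(1-o(1))\,e^{g(r/4)}\,\Psi(r)\le\PP\{M>r\}\le(3^n+o(1))\,e^{g(r)}\,\Psi(r).$$
\end{corollary}

If $1-R(t)\asymp|t|^\alpha$ on $[-1,1]^n$, this gives the classical order $r^{2n/\alpha}\Psi(r)$. If $n=1$ and $1-R(t)\asymp\exp\{-2\sqrt{\log(1/|t|)}\}$ on $[-1,1]$, then Laplace's method applied to $g$ gives $\Delta(r)=(\log r)^2-\log r\,\log\log r+O(\log r)$.

We deduce Theorem \ref{th:main} from a more precise statement. For a probability measure $\mu$ on $T$, let
\begin{equation}\label{defI}
I_\mu(s)=-\int_T\E\log\Big(\int_Te^{s(X_{t'}-X_t)-s^2d(t,t')^2/2}\,\mu(dt')\Big)\mu(dt).
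\end{equation}
This is the mutual information between a point $\tau$ with law $\mu$, independent of $X$, and the process $X+sK(\tau,\cdot)$, where $K$ is the covariance function. Put $J_\mu(r)=\int_0^1I_\mu(r/u)\,du$ and, for $\theta\ge0$,
$$\cF_\theta(r)=\sup_\mu\Big\{I_\mu(r)+\theta\big(J_\mu(r)-I_\mu(r)\big)-\frac{r^2}{2}\int_T(1-\sigma_t^2)\,\mu(dt)\Big\}.$$
Since $I_\mu$ is nondecreasing, $\cF_\theta$ is nondecreasing in $\theta$.

\begin{theorem}\label{th:sharp}
(I). For every $r>0$ we have $\cF_{1/2}(r)\le L(r)\le\cF_1(r)$. Consequently, as $r\to\infty$,
\begin{equation}\label{sharp-tail}
(1-o(1))\,\Psi(r)\,e^{\cF_{1/2}(r)}\le\PP\{M>r\}\le(1+o(1))\,\Psi(r)\,e^{\cF_1(r)}.
\end{equation}

(II). If $1/2$ is replaced by a larger number, or $1$ by a smaller number, then (\ref{sharp-tail}) fails for some process.
\end{theorem}

Dividing (I) by $r$ and letting $r\to0$ shows that $\E M$ lies between one half of $\sup_\mu\int_0^\infty I_\mu(s)s^{-2}ds$ and this supremum itself. The lower bound here is the step on which Zadik's Bayesian proof \cite{Zadik} of the majorizing measure theorem rests.

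Let $N(\varepsilon)$ be the least number of closed $d$-balls of radius $\varepsilon$ that cover $T$. If $N(\varepsilon)\le(A/\varepsilon)^v$ for small $\varepsilon$, a theorem of Talagrand \cite{Tal94} gives $\PP\{M>r\}\le(CAr/\sqrt v)^v\Psi(r)$ for large $r$, with a universal constant $C$. Theorem \ref{th:sharp} identifies the best constant in the asymptotic form of this bound.

\begin{corollary}\label{cor:talagrand}
Let $A,v>0$. If $N(\varepsilon)\le(A/\varepsilon)^v$ for all small $\varepsilon$, then as $r\to\infty$,
$$\PP\{M>r\}\le(1+o(1))\Big(\frac{e^{3/2}Ar}{\sqrt v}\Big)^v\Psi(r).$$
The number $e^{3/2}$ cannot be replaced by a smaller number independent of $v$.
\end{corollary}

We now return to (\ref{GY}). Let $(H,|\cdot|)$ be the Cameron--Martin space of $X$, and set
$$\ell(r)=\sup_{h\in H}\Big\{r\,\E\max_{t\in T}\big(X_t+h(t)\big)-\frac{|h|^2}{2}\Big\}-\frac{r^2}{2}.$$
This is the lower bound for $L(r)$ that a single deterministic shift provides. It involves only expected suprema.

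\begin{theorem}\label{th:shift}
For all $r>0$ and $\varepsilon>0$,
\begin{equation}\label{hardy}
0\le\ell(r)\le L(r)\le2\int_0^r\frac{\ell(s)}{s}\,ds
\end{equation}
and
\begin{equation}\label{smallball}
\ell(r)\le r\varepsilon-\log\PP\Big\{\max_{t\in T}|X_t|\le\varepsilon\Big\}.
\end{equation}
If $\varphi$ is regularly varying at infinity with positive index, then $\Delta(r)=O(\varphi(r))$ if and only if $\ell(r)=O(\varphi(r))$.
\end{theorem}

The last assertion is a necessary and sufficient condition for the conclusion of (\ref{GY}). Optimizing (\ref{smallball}) over $\varepsilon$ recovers (\ref{GY}) itself. Related bounds for the Wills functional appear in \cite{DGZ}, in terms of local widths, and in \cite{Mourtada26}, in terms of small ball probabilities.

A principal use of the majorizing measure theorem is to compare subgaussian processes with Gaussian ones; see \cite{Tal87} and, for the convex order, \cite{vanHandel}. These comparisons multiply the Gaussian process by a universal constant, which changes the leading term $r^2/2$. Our last result keeps that term.

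\begin{theorem}\label{th:subgaussian}
Let $S\subset T$ be countable. Let $\{Y_t\}_{t\in S}$ satisfy $\E\exp\{\sum_tc_tY_t\}\le\E\exp\{\sum_tc_tX_t\}$ for all finitely supported real families $(c_t)$. Then for every $r>0$,
\begin{equation}\label{subg}
\E\exp\Big\{r\sup_{t\in S}Y_t\Big\}\le\big(\E e^{rM/3}\big)^9 .
\end{equation}
Consequently $\PP\{\sup_tY_t>3\E M+r\}\le e^{-r^2/2}$ for all $r>0$, and as $r\to\infty$,
$$\PP\Big\{\sup_{t\in S}Y_t>r\Big\}\le\exp\Big\{-\frac{r^2}{2}+9\Delta(r/3)+o(1)\Big\}.$$
\end{theorem}

The lower bound in Theorem \ref{th:sharp} comes from a random Cameron--Martin shift. We estimate the shifted maximum by writing it as the integrated error of an estimator and comparing with the Bayes estimator. This idea is taken from \cite{Zadik}; see also \cite{PathakZhivotovskiy}. The upper bound uses no chaining. We follow the optimal transport cost between a tilted Gaussian measure and the heat flow started from the law of the maximizer, and apply Talagrand's transportation inequality at each time. The computation is a relative of the dimensional evolution variational inequality for the heat flow \cite{EKS}. Theorem \ref{th:subgaussian} uses a continuous-time form of chaining with mutual information (cf.\ \cite{AAV}).

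\section{Proofs}

\subsection{From Laplace transforms to upper tails}

\begin{lemma}\label{lem:tauber}
Let $w=\E M$ and $\lambda(r)=4L(r/4)/r$. Then $0\le L(r)\le rw$ for all $r>0$, and $\lambda(r)\to0$ as $r\to\infty$. For $r>16w$,
$$-4\lambda(r)-9\lambda(r)^2-e^{-r^2/16}\le\Delta(r)-L(r)\le\frac{2w}{r}.$$
\end{lemma}

\begin{proof}
The variable $M$ dominates a standard normal variable, so $L\ge0$. Gaussian concentration, in the form $\E e^{rM}\le e^{rw+r^2/2}$, gives $L(r)\le rw$. For each $\varepsilon>0$, sample continuity lets us cover $T$ by finitely many sets on which the expected supremum is at most $\varepsilon$. Applying concentration on each set gives $L(r)\le r\varepsilon+C_\varepsilon$. Hence $L(r)=o(r)$.

Let $\xi$ be standard normal, with distribution function $\Phi$. Ehrhard's inequality \cite{Ehrhard} implies that $y\mapsto\Phi^{-1}(\PP\{M\le y\})$ is concave. Thus $M$ has the law of $q(\xi)$ for a nondecreasing convex function $q$. The function $\eta(x)=q(x)-x$ is convex and nonnegative. By a shift and Jensen's inequality,
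\begin{equation}\label{eta}
e^{L(r)}=\E e^{r\eta(r+\xi)}\ge e^{r\eta(r)}.
\end{equation}
So $\eta(r)\le L(r)/r\to0$, and therefore $\eta$ is nonincreasing. Also $q(0)\le w$, so $q(x)\le w+\max(x,0)$.

Let $r>16w$. There is a unique $x\in(0,r]$ with $q(x)=r$, and $\PP\{M>r\}=\Psi(x)$. If $\kappa$ is the slope of a supporting line of $q$ at $x$, then
$$L(r)\ge\frac{r^2}{2}-r\kappa x+\frac{r^2\kappa^2}{2}\ge\frac{r^2-x^2}{2}.$$
In particular $x^2\ge r^2-2rw$. The function $y\Psi(y)e^{y^2/2}$ increases on $(0,\infty)$, so
$$\Delta(r)\le\frac{r^2-x^2}{2}+\log\frac rx\le L(r)-\frac12\log\Big(1-\frac{2w}{r}\Big)\le L(r)+\frac{2w}{r}.$$

For the other direction write $\lambda=\lambda(r)$, so that $\eta(r/4)\le\lambda$. By convexity, $\eta$ is $(4\lambda/r)$-Lipschitz on $[r/2,\infty)$. The event $\{\xi\ge-r/2\}$ therefore contributes at most $e^{r\eta(r)}\E e^{4\lambda|\xi|}\le e^{r\eta(r)+4\lambda+8\lambda^2}$ to the expectation in (\ref{eta}). Its complement contributes
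$$\E\big[e^{rq(\xi)-r^2/2};\,\xi<r/2\big]\le e^{rw}\big(\tfrac12e^{-r^2/2}+\Psi(r/2)\big)\le e^{-r^2/16}.$$
Hence $L(r)\le r\eta(r)+4\lambda+8\lambda^2+e^{-r^2/16}$. Finally, $q(y)>r$ whenever $y>r-\eta(r)$, so
$$\PP\{M>r\}\ge\Psi(r-\eta(r))\ge\Psi(r)\,e^{r\eta(r)-\eta(r)^2/2}.$$
Since $\eta(r)\le\lambda$, the lemma follows.
\end{proof}

This proves (\ref{tauber}). From now on it suffices to estimate $L$.

\subsection{Proof of Theorem \ref{th:sharp} (I)}

By (\ref{defI}), sample continuity and dominated convergence, $I_\mu(s)$ is weakly continuous in $\mu$. By Fatou's lemma, $J_\mu(r)$ is lower semicontinuous. So the supremum defining $\cF_\theta$ may be restricted to finitely supported measures. Likewise, $\E e^{rM}$ is the supremum of the corresponding expectations over finite subsets of $T$.

We may therefore work with a finite set $F\subset T$. After merging points at distance zero, identify $F$ with a spanning subset of $\R^n$ in such a way that $X_t=\langle t,G\rangle$, where $G$ has the standard Gaussian law $\gamma$. Then $\sigma_t=|t|$. Put
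$$f(y)=\max_{t\in F}\langle t,y\rangle .$$
If $\tau$ has law $\mu$ on $F$ and is independent of $G$, then (\ref{defI}) is the mutual information $I(\tau;s\tau+G)$, which is at most $\log|F|$. Let
$$m_\mu(s)=\E\big|\tau-\E[\tau\mid s\tau+G]\big|^2$$
be the minimum mean square error. It is nonincreasing in $s$. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that $I_\mu'(s)=s\,m_\mu(s)$. Since $J_\mu(r)=r\int_r^\infty I_\mu(s)s^{-2}ds$, integration by parts gives
\begin{equation}\label{immse}
I_\mu(r)=\int_0^rs\,m_\mu(s)\,ds,\qquad J_\mu(r)-I_\mu(r)=r\int_r^\infty m_\mu(s)\,ds=rJ_\mu'(r).
\end{equation}

We use two standard facts about the relative entropy $D(\cdot\|\cdot)$. The first is Gibbs' inequality
\begin{equation}\label{gibbs}
\int\psi\,dQ-D(Q\|P)\le\log\int e^\psi dP,
\end{equation}
with equality when $dQ/dP$ is proportional to $e^\psi$. The second is the chain rule. If $Z$ has law $Q$, and conditional law $Q_t$ given $\tau=t$, then
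\begin{equation}\label{chain}
\int D(Q_t\|P)\,\mu(dt)=D(Q\|P)+I(\tau;Z).
\end{equation}
Part (I) follows at once from the next two lemmas.

\begin{lemma}\label{lem:lower}
For every probability measure $\mu$ on $F$ and every $r>0$,
\begin{equation}\label{area}
\E f(r\tau+G)\ge r\,\E|\tau|^2+\tfrac12J_\mu'(r)
\end{equation}
and
$$\log\E e^{rf(G)}\ge\frac{r^2}{2}\E|\tau|^2+\frac{I_\mu(r)+J_\mu(r)}{2}.$$
\end{lemma}

\begin{proof}
For $s\ge r$ let
$$U(s)=\max_{t\in F}\Big\{\langle t,G\rangle-\frac s2|t-\tau|^2+\frac r2|t|^2\Big\}.$$
Then $U(r)=f(r\tau+G)-\frac r2|\tau|^2$, and $U(s)=\langle\tau,G\rangle+\frac r2|\tau|^2$ for all large $s$. Let $\hat t_s$ be the first maximizer in a fixed ordering of $F$. The function $U$ is piecewise linear, with derivative $-\frac12|\hat t_s-\tau|^2$. Therefore
$$\E f(r\tau+G)-r\,\E|\tau|^2=\frac12\int_r^\infty\E|\hat t_s-\tau|^2ds .$$
The point $\hat t_s$ is also the first maximizer of $\langle t,s\tau+G\rangle-\frac{s-r}{2}|t|^2$, so it is a function of $s\tau+G$. Hence $\E|\hat t_s-\tau|^2\ge m_\mu(s)$, and (\ref{area}) follows from (\ref{immse}).

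Let $Q$ be the law of $r\tau+G$. By (\ref{chain}), $D(Q\|\gamma)=\frac{r^2}{2}\E|\tau|^2-I_\mu(r)$. The second assertion follows from (\ref{gibbs}) with $\psi=rf$, together with (\ref{area}) and (\ref{immse}).
\end{proof}

For the upper bound we recall two results on probability laws on $\R^n$ with finite second moments. By the Brenier and Knott--Smith theorems \cite[Theorem 2.12]{Villani}, an absolutely continuous law can be mapped to any other law by the gradient of a convex function, and every such map is optimal for the quadratic cost. Talagrand's inequality \cite{Tal96} states that the optimal quadratic cost satisfies
\begin{equation}\label{T2}
W_2^2(Q,\gamma)\le2D(Q\|\gamma).
\end{equation}

\begin{lemma}\label{lem:upper}
For every $r>0$ there is a probability measure $\mu$ on $F$ such that
$$\log\E e^{rf(G)}\le\frac{r^2}{2}\E|\tau|^2+J_\mu(r).$$
\end{lemma}

\begin{proof}
Replacing $F$ by $rF$, we may assume $r=1$. Let $Q$ be the probability measure proportional to $e^f\gamma$. Put $D=D(Q\|\gamma)$ and $b=\frac12\big(n+\int|y|^2\,Q(dy)\big)$. Let $\mu$ be the image of $Q$ under a measurable map that sends $y$ to a maximizer of $\langle t,y\rangle$ over $F$.

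For $0\le u\le1$, let $C(u)$ be the maximum of $\E\langle Z,Z'\rangle$ over all couplings in which $Z$ has the law of $\tau+uG$ and $Z'$ has law $Q$. By the Cauchy--Schwarz inequality, $C$ is Lipschitz. The choice of $\mu$ and the inequality $\langle z,z'\rangle\le\frac12(|z|^2+|z'|^2)$ give
\begin{equation}\label{ends}
C(0)\ge\int f\,dQ=\log\E e^{f(G)}+D,\qquad C(1)\le\tfrac12\E|\tau|^2+b.
\end{equation}

Fix $u\in(0,1)$ at which $C$ is differentiable. Choose a convex function $\phi$ such that $Z'=\nabla\phi(\tau+uG)$ has law $Q$. Then $C(u)=\E\langle\tau+uG,Z'\rangle$, while $C(u')\ge\E\langle\tau+u'G,Z'\rangle$ for every $u'$. It follows that
$$C'(u)=\E\langle G,Z'\rangle=b-\tfrac12\E|G-Z'|^2 .$$
Given $\tau=t$, the vector $Z'$ is the image of $G$ under the gradient of the convex function $y\mapsto\phi(t+uy)/u$. So, conditionally on $\tau=t$, the pair $(G,Z')$ is an \emph{optimal} coupling of $\gamma$ and the conditional law $Q_t$ of $Z'$. By (\ref{T2}) and (\ref{chain}),
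$$\tfrac12\E|G-Z'|^2\le\int D(Q_t\|\gamma)\,\mu(dt)=D+I(\tau;Z')\le D+I_\mu(1/u).$$
The last step holds because $Z'$ is a function of $\tau+uG$. Thus $C'(u)\ge b-D-I_\mu(1/u)$ for almost every $u$. Integrating gives $C(1)-C(0)\ge b-D-J_\mu(1)$. Together with (\ref{ends}), this is the claim.
\end{proof}

\subsection{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:stationary}}

The next lemma is the Gaussian case of bounds of Haussler and Opper \cite{HausslerOpper}. We include the short proof.

\begin{lemma}\label{lem:HO}
For all probability measures $\mu,\nu$ on $T$ and all $s>0$,
$$\int k_\mu(t,s/2)\,\mu(dt)\le I_\mu(s)\le\int k_\nu(t,s)\,\mu(dt).$$
\end{lemma}

\begin{proof}
By weak continuity we may assume that $\mu$ and $\nu$ are supported on a finite set. Let $p_t$ be the density of $st+G$, and let $p_\nu=\int p_t\,\nu(dt)$. By (\ref{chain}), $I_\mu(s)\le\int D(p_t\|p_\nu)\,\mu(dt)$. Jensen's inequality, for the probability measure proportional to $e^{-s^2d(t,t')^2/2}\nu(dt')$, gives
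$$D(p_t\|p_\nu)=-\E\log\int e^{s(X_{t'}-X_t)}e^{-s^2d(t,t')^2/2}\,\nu(dt')\le k_\nu(t,s).$$

For the lower bound let $\bar p=\int\sqrt{p_t}\,\mu(dt)$ and $Z=s\tau+G$. Then
$$I_\mu(s)=-\E\log\frac{\bar p(Z)}{\sqrt{p_\tau(Z)}}-\E\log\frac{p_\mu(Z)}{\bar p(Z)\sqrt{p_\tau(Z)}} .$$
The second ratio has mean $1$. Since $\int\sqrt{p_tp_{t'}}=e^{-s^2d(t,t')^2/8}$, the first ratio has conditional mean $e^{-k_\mu(t,s/2)}$ given $\tau=t$. Jensen's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $k_\nu\ge0$, the function $g_\nu(t,r)/r=\int_r^\infty k_\nu(t,s)s^{-2}ds$ is nonincreasing in $r$. So $g_\nu(t,4r)\le16\,g_\nu(t,r/4)$, which gives the first inequality in (\ref{main-laplace}). By Lemma \ref{lem:HO}, $J_\mu(r)\le\int g_\nu(t,r)\,\mu(dt)$ for all $\mu$ and $\nu$. Hence $L(r)\le\cF_1(r)\le\cM_1(r)$.

It remains to prove the middle inequality. Lemma \ref{lem:HO} and the monotonicity of $I_\mu$ give
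$$\int g_\mu(t,r/4)\,\mu(dt)\le J_\mu(r/2)=\frac12\int_0^2I_\mu(r/u)\,du\le\frac{I_\mu(r)+J_\mu(r)}{2}.$$
Put $\psi_t(\nu)=g_\nu(t,r/4)-\frac{r^2}{2}(1-\sigma_t^2)$. By Theorem \ref{th:sharp} (I),
\begin{equation}\label{average}
\int\psi_t(\mu)\,\mu(dt)\le L(r)\qquad\text{for every }\mu .
\end{equation}

Let $F\subset T$ be finite, and let $\mathcal P$ be the set of probability measures with support exactly $F$. For $t\in F$, the function $\psi_t$ is finite and convex on $\mathcal P$. Let $c=\inf_{\nu\in\mathcal P}\max_{t\in F}\psi_t(\nu)$. The vectors in $\R^F$ that dominate $(\psi_t(\nu))_{t\in F}$ for some $\nu\in\mathcal P$ form a convex set disjoint from $(-\infty,c)^F$. A separating hyperplane gives a probability measure $\mu$ on $F$ with $\int\psi_t(\nu)\,\mu(dt)\ge c$ for all $\nu\in\mathcal P$. For $0<\varepsilon<1$ choose $\nu\in\mathcal P$ with $\nu\ge(1-\varepsilon)\mu$. Then $\psi_t(\nu)\le\psi_t(\mu)-\log(1-\varepsilon)$. Letting $\varepsilon\to0$ and using (\ref{average}), we get $c\le L(r)$.

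Now take increasing finite sets $F_j$ with dense union, and measures $\nu_j$ with $\max_{t\in F_j}\psi_t(\nu_j)\le L(r)+1/j$. Along a subsequence, $\nu_j$ converges weakly to some $\nu$. The function $k_\nu(t,s)$ is jointly continuous in $(t,\nu)$, so $\psi_t(\nu)$ is jointly lower semicontinuous by Fatou's lemma. Therefore $\psi_t(\nu)\le L(r)$ for all $t\in T$. This proves $\cM_{1/4}(r)\le L(r)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stationary}]
Here $d(t,t')^2/2=1-R(t-t')$. If $\mu$ is Lebesgue measure on $T$, then $g_\mu(t,r)\ge g(r)$ for all $t\in T$, and (\ref{average}) gives $L(r)\ge g(r/4)$. If $\nu$ is uniform on $[-1,2]^n$, then $g_\nu(t,r)\le g(r)+n\log3$ for all $t\in T$. Lemma \ref{lem:HO}, applied on the larger cube, gives $J_\mu(r)\le g(r)+n\log3$ for every $\mu$ on $T$. Hence $L(r)\le g(r)+n\log3$.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:talagrand} and Theorem \ref{th:sharp} (II)}

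Assume that $N(\varepsilon)\le(A/\varepsilon)^v$ for small $\varepsilon$. In Lemma \ref{lem:HO}, take $\nu$ uniform on a minimal $\varepsilon$-net with $\varepsilon=\sqrt v/s$. For all large $s$ and all $\mu$, this gives
$$I_\mu(s)\le\log N(\varepsilon)+\frac{s^2\varepsilon^2}{2}\le v\log\frac{As}{\sqrt v}+\frac v2 .$$
Since $\int_0^1\log(1/u)\,du=1$, it follows that for $0\le\theta\le1$ and large $r$,
\begin{equation}\label{entropy}
\cF_\theta(r)\le v\log\frac{Ar}{\sqrt v}+\Big(\frac12+\theta\Big)v .
\end{equation}
The case $\theta=1$ is the bound in Corollary \ref{cor:talagrand}.

To see that it is optimal, we use a version of Derrida's generalized random energy model \cite{Derrida}. Fix $0<\rho<1$ and an integer $b\ge2$, and put $a_k=\rho^{k-1}\sqrt{1-\rho^2}$. Let $T$ be the compact space of finite and infinite words over $b$ letters. Attach independent standard normal variables $G_{t_1\dots t_k}$ to the nonempty finite words, and let
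$$X_t=\sum_ka_kG_{t_1\dots t_k},$$
where $k$ runs from $1$ to the length of $t$. The maximal variance is $1$. The paths are continuous because $\sum_ka_k\sqrt k<\infty$. There are at most $2b^k$ words of length at most $k$, and they form a $\rho^k$-net. So $N(\varepsilon)\le(A/\varepsilon)^v$ for $\varepsilon<1$, with
$$v=\frac{\log b}{\log(1/\rho)},\qquad A=\frac{2^{1/v}}{\rho}.$$

Let $\zeta_b$ be the maximum of $b$ independent standard normal variables, and let $\Lambda(x)=\log\E e^{x\zeta_b}-x^2/2$. Choosing the best next letter at every step shows that $L(r)\ge\sum_k\Lambda(ra_k)$. Put $\chi=\sqrt{2\log b}$, and recall that $\E\zeta_b\le\chi$ and $\E\zeta_b\sim\chi$ as $b\to\infty$. We have two lower bounds for $\Lambda$. Jensen's inequality gives $\Lambda(x)\ge x\E\zeta_b-x^2/2$. For $x>\chi$, a shift of one coordinate and Gaussian concentration give
$$e^{\Lambda(x)}=b\,\PP\{x+\xi>\zeta_{b-1}\}\ge b\big(1-e^{-(x-\chi)^2/4}\big),$$
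where $\xi$ is standard normal and independent of $\zeta_{b-1}$.

Take $r_j=\chi/a_j$, so that $r_ja_k=\chi\rho^{k-j}$. Using the first bound for $k\ge j$ and the second for $k<j$, we obtain
$$L(r_j)\ge\Big(j-1+\frac{2}{1-\rho}-\frac{1}{1-\rho^2}-o_b(1)\Big)\log b .$$
Here $o_b(1)\to0$ as $b\to\infty$ with $\rho$ fixed, uniformly in $j$. Substituting the values of $v$, $A$ and $r_j$ gives
$$\frac{L(r_j)}{v}-\log\frac{Ar_j}{\sqrt v}\ge\Big(\frac{2}{1-\rho}-\frac{1}{1-\rho^2}-1\Big)\log\frac1\rho-\frac12\log\frac{2\log(1/\rho)}{1-\rho^2}-o_b(1).$$
The right side tends to $3/2$ when $b\to\infty$ and then $\rho\to1$. So for each $\delta>0$ there is a fixed process for which
$$L(r_j)\ge v\log\frac{Ar_j}{\sqrt v}+\Big(\frac32-\delta\Big)v$$
along a sequence $r_j\to\infty$. By (\ref{tauber}), the constant $e^{3/2}$ is optimal. By (\ref{entropy}), the upper bound in (\ref{sharp-tail}) cannot hold for all processes with any $\theta<1$.

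For the lower bound in (\ref{sharp-tail}), let $T$ be the unit circle in $\R^2$ and $X_t=\langle t,G\rangle$. Then $\PP\{M>r\}=e^{-r^2/2}$, so $\Delta(r)=\log(\sqrt{2\pi}\,r)+o(1)$. Let $\mu$ be uniform and $Z=s\tau+G$. We have
$$I_\mu(s)=s^2-\E\log B(s|Z|),\qquad B(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos y}dy\sim\frac{e^x}{\sqrt{2\pi x}},$$
and $\E|Z|=s+\frac1{2s}+o(1/s)$. Hence $I_\mu(s)=\log(\sqrt{2\pi}\,s)-\frac12+o(1)$, and $J_\mu(r)-I_\mu(r)\to1$. It follows that $\cF_\theta(r)\ge\Delta(r)+\theta-\frac12-o(1)$. So the lower bound fails for every $\theta>1/2$. \qed

\subsection{Proof of Theorem \ref{th:shift}}

If $\sigma_{t_0}=1$, the choice $h=rK(t_0,\cdot)$ shows that $\ell(r)\ge0$. The law of $X+h$ has relative entropy $|h|^2/2$ with respect to the law of $X$, so (\ref{gibbs}) gives $\ell(r)\le L(r)$.

Let $\mu$ be supported on a finite set $F$. Conditionally on $\tau$, use $h=sK(\tau,\cdot)$ in the definition of $\ell(s)$. This gives
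$$s\,\E f(s\tau+G)\le\ell(s)+\frac{s^2}{2}+\frac{s^2}{2}\E|\tau|^2 .$$
Combining this with (\ref{area}), we get
$$J_\mu'(s)\le\frac{2\ell(s)}{s}+s\big(1-\E|\tau|^2\big).$$
Now integrate over $(0,r)$ and use $J_\mu(0)=0$. The last term becomes exactly the variance term in the definition of $\cF_1(r)$. Hence $L(r)\le\cF_1(r)\le2\int_0^r\ell(s)s^{-1}ds$, which completes (\ref{hardy}). The integral converges at zero because $\ell(s)\le s\,\E M$. The assertion about $\varphi$ follows from (\ref{hardy}), (\ref{tauber}) and Karamata's theorem.

To prove (\ref{smallball}), fix a finite set $F$ and let $Q$ be $\gamma$ conditioned on the set $\{y:\max_{t\in F}|\langle t,y\rangle|\le\varepsilon\}$. Then $Q$ is symmetric, and $D(Q\|\gamma)\le p$, where $p=-\log\PP\{\max_T|X_t|\le\varepsilon\}$. By (\ref{T2}) we can couple $G$ with a vector $Z$ of law $Q$ so that $\E|G-Z|^2\le2p$. Since $|t|\le1$ on $F$, for every $h\in\R^n$,
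$$rf(G+h)\le r\varepsilon+r|G-Z+h|\le r\varepsilon+\frac{r^2}{2}+\frac12|G-Z+h|^2 .$$
The vector $G-Z$ is centered, so the last term has mean at most $p+|h|^2/2$. The restriction to $F$ of an element of $H$ is represented by a vector of $\R^n$ of no larger norm. Letting $F$ increase to a dense subset of $T$ gives (\ref{smallball}). \qed

\subsection{Proof of Theorem \ref{th:subgaussian}}

By monotone convergence we may assume that $S=F$ is finite. If $\sum_tc_tX_t=0$, the hypothesis applied to $\pm(c_t)$ forces $\sum_tc_tY_t=0$. So $Y_t=\langle t,V\rangle$ for a random vector $V$ in $\R^n$, whose law $P$ satisfies
\begin{equation}\label{mgf}
\int e^{\langle z,y\rangle-|z|^2/2}\,P(dy)\le1,\qquad z\in\R^n .
\end{equation}
Let $Q$ be the probability measure proportional to $e^{rf}P$, and let $D=D(Q\|P)$. For the rest of the proof, $V$ has law $Q$. Let $\tau$ be the first maximizer of $\langle t,V\rangle$ over $F$, and let $\mu$ be its law. We drop the subscript $\mu$. By the equality case of (\ref{gibbs}),
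\begin{equation}\label{tilt}
\log\int e^{rf}dP=r\,\E\langle\tau,V\rangle-D .
\end{equation}

Let $W$ be a Brownian motion in $\R^n$ independent of $V$. Let $O_s$ be the path $(x\tau+W_x)_{0\le x\le s^2}$, and put $\tau_s=\E[\tau\mid O_s]$. The endpoint of $O_s$ is a sufficient statistic for $\tau$, and $\tau$ is a function of $V$. Hence $I(V;O_s)=I(s)$ and $\E|\tau-\tau_s|^2=m(s)$. The process $(\tau_s)$ is a bounded continuous martingale. For $s\ge r$ define
$$z_s=r\tau_r+\int_r^sx\,d\tau_x=s\tau_s-\int_r^s\tau_x\,dx ,$$
which is a function of $O_s$. The joint law of $(V,O_s)$ has relative entropy $D+I(s)$ with respect to the product of $P$ and the law of $O_s$. So (\ref{gibbs}) and (\ref{mgf}) give
\begin{equation}\label{onescale}
\E\langle z_s,V\rangle-D\le I(s)+\tfrac12\E|z_s|^2 .
\end{equation}

We integrate (\ref{onescale}) against the probability measure $rs^{-2}ds$ on $(r,\infty)$. Let $a(s)=\E\langle\tau-\tau_s,V\rangle$. Since $s^2m(s)/2\le I(s)\le\log|F|$, we have $a(s)=O(1/s)$. Moreover,
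$$\E\langle z_s,V\rangle=r\,\E\langle\tau,V\rangle-s\,a(s)+\int_r^sa(x)\,dx .$$
By Fubini's theorem, the integrals of the last two terms cancel. Next, orthogonality of martingale increments and (\ref{immse}) give
$$\E|z_s|^2=r^2\big(\E|\tau|^2-m(r)\big)-\int_r^sx^2\,dm(x)=r^2\E|\tau|^2-s^2m(s)+2\big(I(s)-I(r)\big).$$
The integral of this expression is $r^2\E|\tau|^2+J(r)-I(r)$. Thus (\ref{tilt}) and (\ref{onescale}) yield
$$\log\int e^{rf}dP\le\frac{r^2}{2}\E|\tau|^2+\int_0^rs\,m(s)\,ds+\frac{3r}{2}\int_r^\infty m(s)\,ds .$$
Comparing the coefficients of $m(s)$, we see that the right side is at most
$$9\Big(\frac{(r/3)^2}{2}\E|\tau|^2+\int_0^{r/3}s\,m(s)\,ds+\frac r6\int_{r/3}^\infty m(s)\,ds\Big).$$
By Lemma \ref{lem:lower} and (\ref{immse}), this is at most $9\log\E e^{rM/3}$. This proves (\ref{subg}).

The right side of (\ref{subg}) equals $\exp\{r^2/2+9L(r/3)\}$. The two tail bounds now follow from Markov's inequality, using $9L(r/3)\le3r\,\E M$ for the first and (\ref{tauber}) for the second. \qed

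\end{document}
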